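\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\RX}{R_{\mathbf{X}}}
\newcommand{\RQ}{R_{\mathbf{Q},\mathbf{X}}}
\newcommand{\Pm}{P_{\min}}

\title{A Short Analysis of Loss-Proportional Subsampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the excess risk guarantee of Mineiro and
Karampatziakis for empirical risk minimization on a loss-proportional
subsample. The proof applies one elementary lemma twice, quotes no
concentration inequality, and yields a stronger bound than the original
argument. One coefficient is $2$ in the original proof but is printed as $1$
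in the original statement. We show that the printed version is false in
general, that the best possible coefficient is $\sqrt2$, and that the printed
version does hold throughout the recommended range of parameters.
\end{abstract}

\section{Introduction}

When a data set is too large for the intended learning algorithm, a cheap
model can help decide which examples to keep. \citet{MK13} keep each example
with probability proportional to the loss of a \emph{compressing hypothesis},
subject to a floor $\Pm$, and then run importance-weighted empirical risk
minimization (ERM). Their main theorem says that a floor as large as the
empirical risk of the compressing hypothesis preserves the $O(1/\sqrt n)$
excess risk of ERM on all $n$ examples, up to a remainder that depends on the
size of the subsample.

Their proof estimates how much subsampling moves the risks of three
hypotheses: the compressing hypothesis, the subsample minimizer, and the true
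minimizer. Each has its own lemma and its own variance calculation, and the
argument draws on Bennett's inequality, Hoeffding's inequality, and the
empirical Bernstein inequality of \citet{MP09}. How much of this is needed?

ERM depends only on how the hypotheses are ranked. We therefore bound the
probability that the subsample ranks two hypotheses in the wrong order. In
terms of the square roots of their risks this takes a few lines, and the whole
theorem follows from it.

\subsection{Relation to Prior Work}

The closest work is \citet{MK13}, to whom the sampling strategy and the
guarantee are due. We know of no later proof or correction of their theorem.
Related analyses of weighted ERM appear in survey sampling
\citep{CBP16,DCL26}; the latter, which treats pairwise losses, uses
Bernstein's inequality conditionally on the sample. \citet{FH14} study
subsampling guided by a pilot model for logistic regression.

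The ingredients of our proof are classical. Excluding bad hypotheses one at a
time through an exponential moment of the excess loss is the method of
\citet{Chernoff52}, used for ERM by \citet{MW14} among others. Our lemma is
modeled on the ``Poisson race'' inequality: independent Poisson variables
$U,V$ with means $\alpha>\beta$ satisfy
$\Pr(U\le V)\le\exp(-(\sqrt\alpha-\sqrt\beta)^2)$; see, e.g.,
\citet[Appendix A]{KST15}. We adapt that calculation to dependent,
importance-weighted losses and a data-dependent floor. The special case in our
second application of the lemma is, for binary losses, an inequality of
\citet{Okamoto59}.

Excess risk bounds that scale with the square root of the optimal risk go back
to Vapnik and Chervonenkis. They are usually derived from relative deviation
bounds, or from Bernstein's inequality and a variance estimate; see
\citet{BBL05}. None of the results mentioned here is assumed in our proof.

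\subsection{Contributions}

We prove an excess risk bound from first principles (Theorem~\ref{thm:main}).
It improves on the bound reached by the original proof, and it allows the
compressing hypothesis and the sampling parameters to be chosen from the data.

The inequality printed as Theorem~1 of \citet{MK13} omits a factor of $2$ that
is present in its proof, and it cannot be proved as printed.
Corollary~\ref{cor:original} establishes it with that factor replaced by
$\sqrt2$, and exactly as printed whenever the compressing hypothesis has
empirical risk at most $(12+8\sqrt2)\Pm$. Proposition~\ref{prop:sharp} shows
that neither constant can be improved.

\section{Derivation of the Bound}

Let $\mathbf X=(X_1,\dots,X_n)$ be an i.i.d.\ sample from a distribution $D$
on $\mathcal X$. As in \citet{MK13}, a hypothesis is identified with its loss,
a measurable function $h:\mathcal X\to[0,1]$. Example $i$ is kept with
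probability $P_i$, and $Q_i\in\{0,1\}$ records the outcome. The true,
empirical, and subsample risks are
\[
L(h)=\mathbb E_D[h(X)],\qquad
\RX(h)=\frac1n\sum_{i=1}^n h(X_i),\qquad
\RQ(h)=\frac1n\sum_{i=1}^n\frac{Q_i}{P_i}h(X_i).
\]

\subsection{Comparing Two Hypotheses}

To see what to expect, suppose every $P_i$ equals a small number $p$, and let
$f$ and $g$ be classifiers that never err on the same example. Their error
counts on the subsample are roughly independent Poisson variables with means
$pnL(f)$ and $pnL(g)$. The Poisson race inequality then suggests that the
worse classifier wins with probability at most
\[
\exp\Bigl(-pn\bigl(\sqrt{L(f)}-\sqrt{L(g)}\bigr)^2\Bigr).
\]
Lemma~\ref{lem:race} in the appendix proves exactly this bound, for all
$[0,1]$-valued losses and all sampling probabilities $P_i\ge p$.

Two comparisons then suffice. Comparing each hypothesis with the true
minimizer on the subsample bounds the excess risk in terms of the optimal
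risk. Comparing each hypothesis with a constant on the full sample bounds the
optimal risk in terms of the empirical risk of the compressing hypothesis.

\subsection{The Guarantee}

The argument uses only the following property of the sampling strategy.

\begin{definition}[Sampling with a floor]\label{def:floor}
Let $p,P_1,\dots,P_n$ be measurable functions of $\mathbf X$ with
$0<p\le P_i\le1$. We call $\mathbf Q=(Q_1,\dots,Q_n)$ a subsample with floor
$p$ if, given $\mathbf X$, the $Q_i$ are independent Bernoulli variables with
means $P_i$.
\end{definition}

The loss-proportional strategy with compressing hypothesis $\tilde h$ and
parameters $\lambda,\Pm>0$ is the case
\begin{equation}\label{eq:strategy}
P_i=\min\bigl\{1,\max\{\Pm,\lambda\tilde h(X_i)\}\bigr\},
\qquad p=\min\{1,\Pm\}.
\end{equation}
Here $\tilde h$, $\lambda$, and $\Pm$ may all depend on $\mathbf X$. For
example, one may fit $\tilde h$ to the sample and then take
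$\Pm=\RX(\tilde h)$ if this is positive.

\begin{theorem}\label{thm:main}
Let $\mathcal H$ be a finite set of hypotheses, let $\mathbf X\sim D^n$, and
let $\mathbf Q$ be a subsample with floor $p$. Let $h^*$ minimize $L$ over
$\mathcal H$, let $\hat h$ minimize $\RQ$ over $\mathcal H$, and let
$\tilde h\in\mathcal H$ be arbitrary, possibly depending on $\mathbf X$. Fix
$\delta\in(0,1)$ and put $t=\ln(|\mathcal H|/\delta)$. With probability at
least $1-2\delta$ over $\mathbf X$ and $\mathbf Q$,
\begin{equation}\label{eq:main}
L(\hat h)-L(h^*)\le2\sqrt{\frac{\RX(\tilde h)\,t}{pn}}+\frac{3t}{pn}.
\end{equation}
\end{theorem}

All proofs are in Section~\ref{sec:proofs}. To compare with the original
result, define for $c\ge0$ and $n\ge2$
\[
B_c=\left(2+c\sqrt{\frac{\RX(\tilde h)}{\Pm}}\right)\sqrt{\frac{2t}{n}}
+\left(\sqrt[4]{\frac{\RX(\tilde h)\Pm}{\lambda}}+\frac23\right)
\left(\frac{2t}{\Pm n}\right)^{3/4}
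+\frac{4t}{\Pm(n-1)}.
\]
Theorem~1 of \citet{MK13} asserts that $L(\hat h)-L(h^*)\le B_1$ with
probability at least $1-3\delta$, which has content only for $\delta<1/3$.
Their Lemmas~2 and~3 each contribute one copy of
$\sqrt{\RX(\tilde h)/\Pm}\sqrt{2t/n}$, and the final display of their proof
contains both copies. The bound that their argument arrives at is therefore
$B_2$.

\begin{corollary}\label{cor:original}
In the setting of Theorem~\ref{thm:main}, let $n\ge2$ and let $\mathbf Q$
follow the strategy \eqref{eq:strategy}. With probability at least
$1-2\delta$, both of the following hold:
\begin{enumerate}
\item[(i)] $L(\hat h)-L(h^*)\le B_{\sqrt2}\le B_2$;
\item[(ii)] if $\RX(\tilde h)\le(12+8\sqrt2)\Pm$, then
$L(\hat h)-L(h^*)\le B_1$.
\end{enumerate}
\end{corollary}

Since $12+8\sqrt2>23$, part (ii) covers the range $\Pm\ge\RX(\tilde h)$ that
Mineiro and Karampatziakis recommend. In that range \eqref{eq:main} is at most
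$2\sqrt{t/n}+3t/m$, where $m=pn$ is a lower bound on the expected subsample
size given $\mathbf X$. Their remainder $O(m^{-3/4})$ thus improves to
$O(1/m)$.

The parameter $\lambda$ does not appear in \eqref{eq:main}, so uniform
sampling at rate $p$ has the same guarantee. In this worst-case bound, the
only role of the compressing hypothesis is to certify that the optimal risk is
small.

\section{A Counterexample}

Three hypotheses on three points show that the qualifications in
Corollary~\ref{cor:original} are necessary. Let $\mathcal X=\{1,2,3\}$, let
$h_j$ be the indicator of the point $j$, and take
$\mathcal H=\{h_1,h_2,h_3\}$ and $\tilde h=h_3$. Whatever the value of
$\lambda$, the errors of $h_1$ and $h_2$ are sampled only at the floor rate.

\begin{proposition}\label{prop:sharp}
Fix $\lambda>0$, $c\ge0$, and $\rho>0$ with $2+c\sqrt\rho<\sqrt{2\rho}$. Use
the strategy \eqref{eq:strategy} in this example with $\Pm=1/(3\rho)$. There
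are $\delta\in(0,1/3)$ and distributions $D_n$ on $\mathcal X$ such that, for
samples of size $n$ from $D_n$, we have $\RX(\tilde h)/\Pm\to\rho$ in
probability and
\[
\Pr\bigl(L(\hat h)-L(h^*)>B_c\bigr)>3\delta
\]
for all large $n$, however ERM breaks ties.
\end{proposition}

For every $c<\sqrt2$ the condition on $\rho$ holds once $\rho$ is large. Hence
the coefficient $\sqrt2$ in part (i) of the corollary is optimal, and so is
the leading constant $2$ in \eqref{eq:main}. For $c=1$ the condition is
$\rho>12+8\sqrt2$, so the threshold in part (ii) is also optimal.

As a numerical instance, take $c=1$, $\Pm=1/1200$, and $\delta=3e^{-16}$, with
$K=22.5$ in the proof. The printed bound then fails on an event whose
probability tends to $\Phi(-4.5)\approx3.4\times10^{-6}$, where $\Phi$ is the
standard normal distribution function. The permitted failure probability is
$3\delta\approx1.0\times10^{-6}$.

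\section{Conclusion}

The guarantee for loss-proportional subsampling follows from a single bound on
the probability of misranking two hypotheses. This removes the variance
calculations and the concentration inequalities from the original analysis.
It also removes the term of order $m^{-3/4}$ and gives the optimal leading
constant.

\section{Appendix (Proofs)}\label{sec:proofs}

\begin{lemma}\label{lem:race}
Fix $f,g:\mathcal X\to[0,1]$ and $t>0$, and let $\mathbf Q$ be a subsample
with floor $p$. The event $E$ that
\[
\RQ(f)\le\RQ(g)\qquad\text{and}\qquad
\sqrt{L(f)}\ge\sqrt{L(g)}+\sqrt{\frac{t}{pn}}
\]
has probability at most $e^{-t}$ over $\mathbf X$ and $\mathbf Q$.
\end{lemma}

\begin{proof}
Put $a=\sqrt{L(f)}$ and $b=\sqrt{L(g)}$. We may assume that $a>b$ and that the
nonrandom number $q=t/(n(a-b)^2)$ is at most $1$, since otherwise $E$ is
empty. The second condition in $E$ then says that $p\ge q$.

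Let $s>1$. For $u,v\in[0,1]$, convexity of $s^u$ and of $s^{-v}$ gives
\begin{equation}\label{eq:chord}
s^{u-v}\le\bigl(1+(s-1)u\bigr)\bigl(1-(1-1/s)v\bigr)
\le1+(s-1)u-(1-1/s)v.
\end{equation}
Write $\phi=(s-1)g-(1-1/s)f$, and condition on a sample $\mathbf X$ for which
$p\ge q$. The weights $w_i=qQ_i/P_i$ are then independent, lie in $[0,1]$, and
have mean $q$. On $E$ we have $\sum_i w_i(g(X_i)-f(X_i))\ge0$. By Markov's
inequality and \eqref{eq:chord},
\[
\Pr(E\mid\mathbf X)
\le\prod_{i=1}^n\mathbb E\bigl[s^{w_ig(X_i)-w_if(X_i)}\bigm|\mathbf X\bigr]
\le\prod_{i=1}^n\bigl(1+q\phi(X_i)\bigr).
\]
The last product also bounds $\Pr(E\mid\mathbf X)$ when $p<q$, because that
probability is then zero and $q\phi\ge-1$. Averaging over the i.i.d.\ sample,
\[
\Pr(E)\le\bigl(1+q\,\mathbb E_D[\phi(X)]\bigr)^n
\le\exp\Bigl(nq\bigl[(s-1)b^2-(1-1/s)a^2\bigr]\Bigr).
\]
Take $s=a/b$, or let $s\to\infty$ if $b=0$. The exponent becomes
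$-nq(a-b)^2=-t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\varepsilon=\sqrt{t/(pn)}$, and note that $|\mathcal H|e^{-t}=\delta$.
Apply the lemma with $g=h^*$ and take a union bound over $f\in\mathcal H$.
Since $\RQ(\hat h)\le\RQ(h^*)$, with probability at least $1-\delta$,
\begin{equation}\label{eq:first}
\sqrt{L(\hat h)}\le\sqrt{L(h^*)}+\varepsilon.
\end{equation}
Next we claim that, with probability at least $1-\delta$,
\begin{equation}\label{eq:second}
\sqrt{L(h^*)}\le\sqrt{\RX(\tilde h)}+\sqrt{t/n}.
\end{equation}
This is trivial unless $\gamma=\sqrt{L(h^*)}-\sqrt{t/n}$ is positive. In that
case apply the lemma to the subsample that keeps every example, which has
floor $1$, with the constant function $g=\gamma^2$. Every $f\in\mathcal H$
meets the second condition of the lemma, because $L(f)\ge L(h^*)$. So with
probability at least $1-\delta$ every $f\in\mathcal H$ has $\RX(f)>\gamma^2$,
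which gives \eqref{eq:second}.

Square \eqref{eq:first}, then use \eqref{eq:second} and
$\sqrt{t/n}\le\varepsilon$:
\[
L(\hat h)-L(h^*)\le2\varepsilon\sqrt{L(h^*)}+\varepsilon^2
\le2\varepsilon\sqrt{\RX(\tilde h)}+3\varepsilon^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:original}]
Suppose that \eqref{eq:first} and \eqref{eq:second} hold. If $\Pm\le1$, put
$r=\sqrt{\RX(\tilde h)/\Pm}$. The right side of \eqref{eq:main} is
$\sqrt2\,r\sqrt{2t/n}+3t/(\Pm n)$, which is at most $B_c$ whenever
$\sqrt2\,r\le2+cr$. For $c=\sqrt2$ this always holds. For $c=1$ it holds when
$r\le2+2\sqrt2$, that is, when $r^2\le12+8\sqrt2$.

If $\Pm>1$, then $p=1$. Since risks are at most $1$, \eqref{eq:first} gives,
for every $c\ge0$,
\[
L(\hat h)-L(h^*)\le2\Bigl(\sqrt{L(\hat h)}-\sqrt{L(h^*)}\Bigr)
\le2\sqrt{t/n}\le B_c.\qedhere
\]
\end{proof}

This completes the proof of the guarantee. It remains to verify the
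counterexample.

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
The assumption forces $\rho>2$, so $p=\Pm=1/(3\rho)<1$. Choose $K$ with
$2+c\sqrt\rho<K<\sqrt{2\rho}$. Since $\ln\Phi(-z)\sim-z^2/2$ as $z\to\infty$
and $K^2/(2\rho)<1$, we can fix $t>\ln9$ so large that
\[
\Phi\bigl(-K\sqrt{t/\rho}\bigr)>9e^{-t}.
\]
Put $\delta=3e^{-t}<1/3$, so that $t=\ln(|\mathcal H|/\delta)$. For large $n$,
let $\Delta=K\sqrt{2t/n}$ and let $D_n$ give the points $1,2,3$ the masses
\[
\frac{1-2\Delta}{3},\qquad\frac{1+\Delta}{3},\qquad\frac{1+\Delta}{3}.
\]
Then $h^*=h_1$, and both other hypotheses have excess risk $\Delta$. By
Chebyshev's inequality $\RX(\tilde h)\to1/3$ in probability. Hence
$\RX(\tilde h)/\Pm\to\rho$ and $B_c/\sqrt{2t/n}\to2+c\sqrt\rho<K$ in
probability, so $\Pr(B_c<\Delta)\to1$.

Let $Y_i=Q_i(h_2(X_i)-h_1(X_i))$. The points $1$ and $2$ are kept with
probability $p$, so $\sum_iY_i=pn(\RQ(h_2)-\RQ(h_1))$. If this sum is
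negative, then $\hat h\ne h_1$ and the excess risk is $\Delta$. For each $n$
the $Y_i$ are i.i.d.\ and bounded by $1$ in absolute value, with mean
$p\Delta$ and variance $p(2-\Delta)/3-p^2\Delta^2\to2p/3$. The Lindeberg
central limit theorem therefore gives
\[
\Pr\Bigl(\sum_{i=1}^nY_i<0\Bigr)\longrightarrow
\Phi\left(-\frac{pK\sqrt{2t}}{\sqrt{2p/3}}\right)
=\Phi\bigl(-K\sqrt{t/\rho}\bigr)>3\delta.
\]
Intersecting this event with $\{B_c<\Delta\}$ proves the claim.
\end{proof}

\begin{thebibliography}{10}

\bibitem[Boucheron et~al.(2005)]{BBL05}
S.~Boucheron, O.~Bousquet, and G.~Lugosi.
Theory of classification: a survey of some recent advances.
\emph{ESAIM: Probability and Statistics}, 9:323--375, 2005.

\bibitem[Chernoff(1952)]{Chernoff52}
H.~Chernoff.
A measure of asymptotic efficiency for tests of a hypothesis based on the sum
of observations.
\emph{Annals of Mathematical Statistics}, 23:493--507, 1952.

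\bibitem[Cl\'emen\c{c}on et~al.(2016)]{CBP16}
S.~Cl\'emen\c{c}on, P.~Bertail, and G.~Papa.
Learning from survey training samples: rate bounds for Horvitz--Thompson risk
minimizers.
arXiv:1610.03316, 2016.

\bibitem[Davy et~al.(2026)]{DCL26}
L.~Davy, S.~Cl\'emen\c{c}on, and C.~Laclau.
Doing well with less! On sampling techniques for empirical pairwise loss
estimation/minimization.
arXiv:2606.02345, 2026.

\bibitem[Fithian and Hastie(2014)]{FH14}
W.~Fithian and T.~Hastie.
Local case-control sampling: efficient subsampling in imbalanced data sets.
\emph{Annals of Statistics}, 42(5):1693--1724, 2014.

\bibitem[Kamath et~al.(2015)]{KST15}
G.~M. Kamath, E.~\c{S}a\c{s}o\u{g}lu, and D.~Tse.
Optimal haplotype assembly from high-throughput mate-pair reads.
arXiv:1502.01975, 2015.

\bibitem[Maurer and Pontil(2009)]{MP09}
A.~Maurer and M.~Pontil.
Empirical Bernstein bounds and sample variance penalization.
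In \emph{Conference on Learning Theory}, 2009.

\bibitem[Mehta and Williamson(2014)]{MW14}
N.~A. Mehta and R.~C. Williamson.
From stochastic mixability to fast rates.
arXiv:1406.3781, 2014.

\bibitem[Mineiro and Karampatziakis(2013)]{MK13}
P.~Mineiro and N.~Karampatziakis.
Loss-proportional subsampling for subsequent ERM.
In \emph{International Conference on Machine Learning}, PMLR 28(3):522--530,
2013. Statements and numbering refer to arXiv:1306.1840.

\bibitem[Okamoto(1959)]{Okamoto59}
M.~Okamoto.
Some inequalities relating to the partial sum of binomial probabilities.
\emph{Annals of the Institute of Statistical Mathematics}, 10:29--35, 1959.

\end{thebibliography}

\end{document}
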